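\documentclass[aps,pre,superscriptaddress]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Optimal Networks for Noisy Synchronization with a Time Delay\\ at Fixed Link and Coupling Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well a large network of noisy, linearly coupled nodes with a uniform local time delay can synchronize when the number of links and the total coupling strength are both limited. The couplings are symmetric and nonnegative but otherwise arbitrary, and hubs of any size and loops of any length are allowed. For every integer bound $d\ge5$ on the average degree, every delay, and every coupling budget, we prove that the smallest steady-state width is asymptotically that of a random $d$-regular graph with equal weights. Every sequence of networks approaching this value converges locally to the uniformly weighted Bethe lattice. Both statements also hold for $d=3$ and $4$ when the coupling budget is large enough that the delay limits the couplings. At zero delay we obtain the asymptotically smallest average resistance of a graph with integer average degree at least five.
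\end{abstract}

\maketitle

\section{Introduction}

Feedback that arrives late can amplify the disturbances it is meant to remove. In linear consensus networks, a delay imposes an upper limit on the largest Laplacian eigenvalue \cite{Saber}. Hunt, Korniss, and Szymanski \cite{HuntPRL,HuntPRE} showed that, in the presence of noise, it also limits the quality of synchronization. Weakly damped modes accumulate noise, strongly damped ones overshoot, and the best network has all nonzero eigenvalues at one intermediate value. With symmetric couplings this requires a complete graph. How to obtain a suitably narrow spectrum in other networks was left aside in Ref.~\cite{HuntPRE}.

Later work established convexity in the link weights and gave algorithms for growing, reweighting, and sparsifying a given delayed network \cite{Ghaedsharaf}. Trade-offs between sparsity and performance have been bounded without delays \cite{Siami}, and studied for prescribed architectures whose delay grows with the number of links \cite{Ballotta}. These results do not identify the best network with a given number of links.

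Numerical optimization of the Laplacian eigenratio produces nearly regular graphs with few short loops \cite{Donetti}. Weighted Alon--Boppana bounds support this picture to leading order at large degree, under restrictions on the loops or on the node strengths \cite{Srivastava,Chen}. However, when only the {\em average} degree is fixed, regular graphs need not be optimal. Johnson and Walters \cite{Johnson} found graphs of average degree three whose average resistance, which is proportional to the delay-free width, is below that of random cubic graphs. The corresponding conjecture for the eigenratio fails at some average degrees just above two \cite{Ma}.

In this paper we solve the design problem for symmetric nonnegative couplings and a uniform local delay, in the limit of many nodes, with no restriction on individual degrees. The solution covers every integer average degree $d\ge5$ at every delay and coupling budget. It covers $d=3$ and $4$ when the coupling budget is not binding.

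\subsection{The Model}

The state $h_i$ of node $i=1,\ldots,N$ evolves according to \cite{HuntPRL,HuntPRE}
\begin{equation}
\partial_t h_i(t)=-\sum_j C_{ij}[h_i(t-\tau)-h_j(t-\tau)]+\eta_i(t)\;,
\end{equation}
where $C_{ij}=C_{ji}\ge0$, $C_{ii}=0$, and $\langle\eta_i(t)\eta_j(t')\rangle=2D\delta_{ij}\delta(t-t')$. A pair with $C_{ij}>0$ is a link. Node $i$ has degree $k_i$ and strength $C_i=\sum_jC_{ij}$. We write ${\bf C}$ for the coupling matrix and $\Gamma=\diag(C_i)-{\bf C}$ for the Laplacian, with eigenvalues $0=\lambda_0\le\ldots\le\lambda_{N-1}$.

The width $\langle w^2\rangle$ is the steady-state expectation of $N^{-1}\sum_i(h_i-\bar h)^2$. It is finite exactly when the network is connected and $\lambda_{N-1}\tau<\pi/2$. In that case \cite{Kuechler,HuntPRE}
\begin{equation}
\langle w^2\rangle=\frac{D\tau}{N}\sum_{k=1}^{N-1}f(\lambda_k\tau)\;,\qquad f(x)=\frac{1+\sin x}{x\cos x}\;.
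\label{width}
\end{equation}
For $\tau=0$ this reads $(D/N)\sum_{k\ge1}1/\lambda_k$. We call a network {\em admissible} if
\begin{equation}
\frac1N\sum_ik_i\le d\;,\qquad \frac1N\sum_iC_i\le\sigma\;.
\label{budget}
\end{equation}
The second condition limits the communication cost used in Refs.~\cite{Korniss,HuntPRE}. For $\tau>0$ we allow $\sigma=\infty$.

\subsection{Optimization without a Link Budget}

The function $f$ is strictly convex on $(0,\pi/2)$. Its minimum $f^*\approx3.06$ is attained at $x^*=\cos x^*\approx0.739$. If the number of links is unrestricted, Jensen's inequality shows that a uniformly weighted complete graph is optimal \cite{Korniss,HuntPRE,Ghaedsharaf}. Its width tends to $D\tau f(\min\{\sigma\tau,x^*\})$. We seek the function that replaces $f$ at finite $d$.

\section{Optimal Sparse Networks}

\subsection{The Minimal Width}

The adjacency spectrum of the infinite $d$-regular tree, or Bethe lattice, follows the Kesten--McKay law \cite{McKay}
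\begin{equation}
\mu_d(dx)=\frac{d\sqrt{4(d-1)-x^2}}{2\pi(d^2-x^2)}\,dx\;,\qquad |x|\le2\sqrt{d-1}\;.
\end{equation}
With weight $c/(d\tau)$ on every link, its scaled width is
\begin{equation}
F_d(c)=\int f\bigl(c(1-x/d)\bigr)\,\mu_d(dx)\;,\qquad 0<c<\frac{\pi d/2}{d+2\sqrt{d-1}}\;.
\end{equation}
This function is strictly convex and has an interior minimizer $c_d<0.745$, with $c_3,c_4<0.66$ (Appendix~\ref{appA}). Define
\begin{equation}
\sigma_*=\min\{\sigma,c_d/\tau\}\;,\qquad
W=\begin{cases}D\tau F_d(\sigma_*\tau)&\tau>0\;,\\[3pt]
\dfrac{D}{\sigma}\,\dfrac{d-1}{d-2}&\tau=0\;.\end{cases}
\end{equation}

\begin{theorem}
Fix an integer $d\ge3$, a delay $\tau\ge0$, and a budget $\sigma>0$. If $d=3$ or $4$, assume $\sigma\tau\ge c_d$.

(a) Every admissible network with symmetric nonnegative couplings satisfies
\begin{equation}
\langle w^2\rangle\ge W\left(1-9/\sqrt N\right)\;.
\end{equation}

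(b) The width of a uniformly random $d$-regular graph with all weights equal to $\sigma_*/d$ converges to $W$ in probability as $N\to\infty$ with $dN$ even.

(c) Suppose that the widths of a sequence of admissible networks tend to $W$ as $N\to\infty$. Then, for every radius $r$ and every $\zeta>0$, all but $o(N)$ nodes have an $r$-neighborhood isomorphic to that of the $d$-regular tree, with all its weights within $\zeta$ of $\sigma_*/d$.
\end{theorem}

Part (b) follows from known results. The eigenvalue distribution of a random regular graph converges to $\mu_d$ \cite{McKay}. With probability tending to one, all nontrivial adjacency eigenvalues have modulus at most $2\sqrt{d-1}+o(1)$ \cite{Friedman}, so the terms of Eq.~(\ref{width}) stay away from the singularities. Parts (a) and (c) are proved in Sec.~\ref{proof}.

\subsection{Implications and Trade-offs}

Table~\ref{values} gives the optimum for an unlimited coupling budget. Since $\mu_d$ is symmetric with variance $d$, expanding $f$ about $x^*$ gives
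\begin{equation}
F_d(c_d)=f^*+\frac{x^{*2}f''(x^*)}{2d}+O(d^{-2})=f^*+\frac{f^*-1/2}{d}+O(d^{-2})\;.
\end{equation}
An average degree of ten brings a large network within $10\%$ of the complete graph. At average degree six, the value simulated in Ref.~\cite{HuntPRE}, the best asymptotic width is $3.62D\tau$. By part (c), no symmetric nonnegative weighting of an Erd\H os--R\'enyi or Barab\'asi--Albert network reaches it.

\begin{table}[h]
\caption{Optimal node strength and minimal width, in units of $1/\tau$ and $D\tau$.}
\label{values}
\begin{ruledtabular}
\begin{tabular}{cccccccc}
$d$&3&4&5&6&10&20&$\infty$\\ \hline
$c_d$&0.659&0.659&0.665&0.672&0.691&0.712&0.739\\
$F_d(c_d)$&4.96&4.09&3.78&3.62&3.36&3.20&3.06
\end{tabular}
\end{ruledtabular}
\end{table}

At $\tau=0$, the effective resistance averaged over all ordered pairs of nodes equals $2\langle w^2\rangle/D$. A multigraph with at most $dN/2$ unit resistors is admissible with $\sigma=d$. Hence its smallest possible average resistance tends to
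\begin{equation}
\frac{2(d-1)}{d(d-2)}\qquad\text{for every integer }d\ge5\;.
\end{equation}
Johnson and Walters \cite{Johnson} proved that this value is an upper bound. For $d=3$ they constructed graphs with average resistance below $1.2908<4/3$. Some condition on $\sigma\tau$ is therefore necessary for $d=3$. At that link budget the delay changes the optimal architecture: the Bethe lattice is beaten at $\tau=0$, but it is the only optimal local structure once $\sigma\tau\ge c_3$.

Symmetry of the couplings is also necessary. A star with the locally normalized weights $C_{ij}=x^*/(k_i\tau)$ is stable, and its $N-2$ modes that compare leaves with one another all have eigenvalue $x^*/\tau$. Its width tends to $D\tau f^*$.

\section{Lower Bound for Arbitrary Networks}
\label{proof}

We write the width as a sum of resolvents, remove the loops, and bound what remains by a sum over single nodes. We may assume that the width is finite. Set $D=\tau=1$ and $c=\sigma_*$, and abbreviate
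\begin{equation}
p=\pi/2\;,\qquad a=4/\pi\;,\qquad\theta=17/16\;,\qquad g=(d-1)/(d-2)\;.
\end{equation}
Note that $\theta^4>a$. For $\tau=0$, choose the time unit so that $c=\sigma=0.1$, replace $f$ by $1/x$, and omit everything below that refers to poles away from the origin.

\subsection{Pole Decomposition}

The partial fraction expansion of $xf(x)=\cot(\pi/4-x/2)$ gives, for $0<x<p$,
\begin{equation}
f(x)=\sum_q\frac{a_q}{|x-q|}\;,\qquad q\in\{0\}\cup(p+2\pi\mathbb Z)\;,
\label{poles}
\end{equation}
with $a_0=1$ and $a_q=2/|q|$ otherwise. Thus $a_p=a$ and $\sum_{q\ne0}a_q/|q|=1$. We call the poles other than $0$ and $p$ {\em remote}.

For each pole, let $\rho\le1/(d-1)$ be the smaller root of
\begin{equation}
|c-q|=\frac cd\left[\frac1\rho+(d-1)\rho\right]\;.
\label{rho}
\end{equation}
The Green's function of the Bethe lattice at this pole decays in modulus by a factor $\rho$ per link. Its diagonal value is
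\begin{equation}
G=\int\frac{\mu_d(dx)}{|c(1-x/d)-q|}=\frac{d\rho}{c(1-\rho^2)}\;,
\end{equation}
so that $F_d(c)=\sum_qa_qG_q$. We also define
\begin{equation}
\nu=(d-1)\rho^2,\quad s=\frac{\rho^2}{1+\rho^2},\quad\beta=\frac{d\rho^2}{1-\nu}=\frac{ds}{1-ds},\quad
z^2=G^2(1+\beta),\quad R=2z^2\sqrt{s(1-s)},\quad B=\beta G\;.
\end{equation}
A subscript indicates the pole when needed. Substitution and differentiation give
\begin{equation}
|c-q|z^2=G+Rc\;,\qquad 2B=Rc(1-\rho^2)\;,\qquad \partial_cG=R-z^2\,{\rm sgn}(c-q)\;.
\label{ident}
\end{equation}

\subsection{Loops and Strongly Coupled Nodes}

The matrix $p-\Gamma$ has nonnegative off-diagonal entries, so odd loops lower the trace of its inverse. The pole at the origin compensates for this only if the node strengths are not too large. For a node of strength $C$ and degree $k$, put
\begin{equation}
P=p-C\;,\qquad Q=\theta C\;,\qquad
\psi_k(C)=\frac{k}{(k+1)(P-C/k)(Q-C/k)}+\frac1{(k+1)p(Q+C)}\;.
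\label{psi}
\end{equation}
Then $Q>P$ exactly when $C>C_*=8\pi/33\approx0.7616$. We claim that
\begin{equation}
\tr(p-\Gamma)^{-1}\ge\tr\bigl[\diag(\max\{P_i,Q_i\})+{\bf C}\bigr]^{-1}+\sum_i(Q_i-P_i)_+\,\psi_{k_i}(C_i)\;.
\label{cap}
\end{equation}

For $u\ge p$, let $A(u)=\diag(u_i)-\Gamma$ with $u_i=\max\{p,\min\{u,Q_i+C_i\}\}$. This positive definite matrix interpolates between the two matrices in Eq.~(\ref{cap}), and
\begin{equation}
-\partial_u\tr A^{-1}=\sum_{i:\,u<Q_i+C_i}(A^{-2})_{ii}\;.
\end{equation}
The matrix $u-A$ is positive semidefinite. For a node in this sum, its $i$th row equals that of $\Gamma$. Its spectral measure $m$ at $i$ therefore lies in $[0,u)$, has mean $C_i$, and has second moment $C_i^2+\sum_jC_{ij}^2\ge C_i^2(1+1/k_i)$.

We now use a two-moment bound of Gauss--Radau type \cite{Golub}. The function $h_u(x)=[(u-x)^{-2}-u^{-2}]/x$ is increasing and convex on $[0,u)$. Jensen's inequality for the probability measure $x\,m(dx)/C_i$ gives
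\begin{equation}
(A^{-2})_{ii}\ge u^{-2}+C_i\,h_u(C_i+C_i/k_i)\;.
\end{equation}
The average of the right side over $p\le u\le Q_i+C_i$ is $\psi_{k_i}(C_i)$, which proves Eq.~(\ref{cap}). This representation shows that $\psi_k$ is increasing and convex in $1/k$. The same two moments for $\Gamma$ itself give, at every node,
\begin{equation}
C_i(1+1/k_i)\le\lambda_{N-1}<p\;.
\label{range}
\end{equation}

Next, if $M_i>C_i$ for all $i$, then $\tr[\diag(M_i)\mp{\bf C}]^{-1}$ is an absolutely convergent sum over closed walks $i_0,\ldots,i_n=i_0$, with terms
\begin{equation}
(\pm1)^n\,\frac{C_{i_0i_1}\cdots C_{i_{n-1}i_n}}{M_{i_0}\cdots M_{i_n}}\;.
\label{walk}
\end{equation}
Let $T(M)$ be the part of this sum due to {\em tree-like} walks, those that reduce to a point when immediate reversals are erased. They have even length, so $T(M)$ is the same for both signs. Every other closed walk has $n\ge3$.

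For $\epsilon>0$ we use the diagonals
\begin{equation}
M^{(0)}_i=C_i+\epsilon\;,\qquad M_i^{(p)}=\max\{P_i,Q_i\}+\theta\epsilon\;,\qquad M_i^{(q)}=|C_i-q|\quad\text{for remote }q\;.
\end{equation}
Since $M_i^{(p)}\ge\theta M_i^{(0)}$, a walk with $n\ge3$ contributes to the poles $0$ and $p$ together at least $1-a\theta^{-4}>0$ times its weight at the origin. Likewise, for $n\ge1$ the pole $p-2\pi n$ dominates $p+2\pi n$ walk by walk, because its coefficient is larger and its diagonal smaller. Using $1/\lambda\ge1/(\lambda+\epsilon)$ and subtracting the uniform mode, we obtain
\begin{equation}
N\langle w^2\rangle\ge\sum_qa_qT(M^{(q)})+\sum_i(Q_i-P_i)_+\psi_{k_i}(C_i)+{\cal L}-\frac1\epsilon-1\;.
\label{unrolled}
\end{equation}
Here ${\cal L}\ge0$ is $1-a\theta^{-4}$ times the total weight, at the origin, of the closed walks that are not tree-like.

\subsection{Reduction to Single Nodes}

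Choose $R>0$, a number $z_i>0$ for every node, and a number $s_{ij}>0$ for every directed link, with $\sum_js_{ij}<1$. We show that
\begin{equation}
T(M)\ge\sum_i\Biggl\{2z_i\Bigl(1-\sum_js_{ij}\Bigr)^{1/2}-M_iz_i^2
+R\sum_jC_{ij}\left[1+\ln\frac{2z_i^2\sqrt{s_{ij}(1-s_{ij})}}{R}\right]\Biggr\}\;.
\label{local}
\end{equation}
The trial functions are square roots of path probabilities, a device used for extreme eigenvalues in Refs.~\cite{Hoory,Srivastava}.

A walker starting at $i$ moves to $j$ with probability $s_{ij}$ and stops with the remaining probability. Later steps follow the same rule, conditioned on not reversing the previous step. The walker stops almost surely. Let $\Pr(\gamma)$ be the probability that its complete trajectory is $\gamma$, given the starting node.

The nonbacktracking paths that end at a node $o$ form the covering tree rooted at $o$. A path $\gamma=(i,j,\ldots,o)$ lies over $i$ and is adjacent to $\gamma'=(j,\ldots,o)$. Lift $\diag(M_i)-{\bf C}$ to a positive definite operator $\tilde M$ on this tree. The tree-like walks based at $o$ sum to $(\tilde M^{-1})_{oo}$, and for every square-summable $\phi$,
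\begin{equation}
(\tilde M^{-1})_{oo}\ge2\phi(o)-\langle\phi,\tilde M\phi\rangle\;.
\end{equation}
Take $\phi(\gamma)=z_i\sqrt{\Pr(\gamma)}$, where $i$ is the first node of $\gamma$, and sum over $o$. The probabilities of the paths starting at $i$ add up to one, which gives the first two terms of Eq.~(\ref{local}).

The paths starting with $(i,j)$ have total probability $s_{ij}$, and each satisfies $\Pr(\gamma)=\Pr(\gamma')\,s_{ij}/(1-s_{ji})$. The off-diagonal terms therefore equal
\begin{equation}
\sum_{i,j}C_{ij}X_{ij}\;,\qquad X_{ij}=2z_iz_j\sqrt{s_{ij}(1-s_{ji})}\;.
\end{equation}
Applying $X\ge R[1+\ln(X/R)]$ and regrouping the logarithms with $C_{ij}=C_{ji}$ proves Eq.~(\ref{local}).

For each pole we take $R=R_q$. At a node of strength $C$ and degree $k$, we choose trial values $z_i=z'$ and $s_{ij}=s'$. By Eq.~(\ref{ident}), the term of this node in Eq.~(\ref{local}), with $M_i=|C-q|$, is $\Pi_q+\Sigma_q$, where
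\begin{align}
\Pi_q(C,k)&=G+(C-c)\,\partial_cG-B(k/d-1)\;,\\
\Sigma_q(C,k)&=2\bigl(z'\sqrt{1-ks'}-G\bigr)-|C-q|(z'^2-z^2)+RC\ln\frac{2z'^2\sqrt{s'(1-s')}}{R}+B(k/d-1)\;.
\label{Sigma}
\end{align}
The two budgets control the sum of the affine terms $\Pi_q$. The remainders $\Sigma_q$ will be controlled node by node.

\subsection{Hubs}

Call a node a {\em hub} if $\kappa\equiv C/c>9$. By Eq.~(\ref{range}), hubs require $c<p/9$, so under our assumptions they occur only for $d\ge5$. At the pole $q=0$ we delete the hubs before applying Eq.~(\ref{local}), keeping the remaining diagonal entries. This only decreases $T(M^{(0)})$. It amounts to grounding the hubs, as in the rooted networks of Ref.~\cite{Johnson}.

At the origin, $G_0=g/c$ and $\beta_0=d/[(d-1)(d-2)]$, which is at most $5/12$ for $d\ge5$. Hence a hub satisfies
\begin{equation}
-\Pi_0(C,k)=G_0\left(\kappa-2-\beta_0+\beta_0k/d\right)\ge G_0\left(0.01+0.73\kappa+\beta_0k/d\right)\;.
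\end{equation}
We let each hub keep $0.01G_0$ and pass $0.73G_0C_{ij}/c+B_0/d$ along each of its links. The bound at the origin then remains valid, with $\Pi_0(C,k)$ summed over all nodes, if $\Sigma_0$ is replaced by
\begin{equation}
\hat\Sigma_0=\begin{cases}0.01G_0&\text{at a hub,}\\
\Sigma_0(C',k')+(1.73G_0/c-z'^2)(C-C')+2B_0(k-k')/d&\text{otherwise.}\end{cases}
\label{hub}
\end{equation}
Here $C'$ and $k'$ are the strength and degree after the deletion. At a node that is neither a hub nor adjacent to one, $\hat\Sigma_0=\Sigma_0$.

\subsection{Width and Structure of Optimal Networks}

Let $b=0.08$ for $d=3$ and $b=0$ otherwise. Define the excess of a node by
\begin{equation}
{\cal T}=\hat\Sigma_0+\sum_{q\ne0}a_q\Sigma_q+a(Q-P)_+\bigl[\psi_k(C)-z_p'^2\bigr]+b(k-d)\;.
\label{excess}
\end{equation}
The following scalar inequality is proved in Appendices~\ref{appB} and~\ref{appC}.

\begin{lemma}
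Under the assumptions of Theorem 1, the trial values can be chosen with $z_0'^2\le12/c^2$ and $z_p'^2\le2.4$ so that
\begin{equation}
{\cal T}\ge\epsilon_0\min\{1,(C-c)^2+(k-d)^2\}
\end{equation}
at every node, and ${\cal T}\ge\epsilon_0$ at hubs and their neighbors. The constant $\epsilon_0>0$ depends only on $d$ and $c$.
\end{lemma}

The shifts by $\epsilon$ cost at most $\epsilon(z_0'^2+a\theta z_p'^2)\le14\epsilon/c^2$ per node. Equations~(\ref{unrolled}) and (\ref{local}) thus give
\begin{align}
N\langle w^2\rangle\ge{}&NF_d(c)+F_d'(c)\sum_i(C_i-c)-\Bigl(b+\sum_q\frac{a_qB_q}d\Bigr)\sum_i(k_i-d)\nonumber\\
&+\sum_i{\cal T}_i+{\cal L}-\frac{14N\epsilon}{c^2}-\frac1\epsilon-1\;.
\label{master}
\end{align}
Either $F_d'(c)=0$, or $F_d'(c)<0$ and $c=\sigma$. By Eq.~(\ref{budget}), the second and third terms are nonnegative. With $\epsilon=c/\sqrt{14N}$, the last three terms total at least $-9\sqrt N/c$. Since $F_d(c)\ge1/c$, part (a) follows.

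Now suppose that the widths tend to $F_d(c)$. Then $\sum_i{\cal T}_i$ and ${\cal L}$ are $o(N)$. By Lemma 1, all but $o(N)$ nodes have degree $d$, strength $c+o(1)$, and no link to a hub. The link budget leaves only $o(N)$ links incident to the other nodes.

At a typical node the trial value at the origin is $s'=s_0+o(1)$, with $s_0\le1/5$. Replace it by $s_{ij}=s'+\epsilon_1(C_{ij}-C_i/d)$, which preserves $\sum_js_{ij}$. The function $\ln[s(1-s)]$ has positive derivative at $s_0$. For a small fixed $\epsilon_1>0$, the term of this node in Eq.~(\ref{local}) therefore increases by at least a fixed positive multiple of $\sum_j(C_{ij}-C_i/d)^2$. These increases must also total $o(N)$. Hence all but $o(N)$ links have weight $c/d+o(1)$.

Finally, by Eq.~(\ref{walk}), a node on a cycle of length at most $2r+1$ made of typical nodes and links contributes at least a fixed positive amount to ${\cal L}$. There are only $o(N)$ such nodes. Since typical nodes have degree $d$, only $o(N)$ nodes lie within distance $r$ of any of the exceptions above. This proves part (c).

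\section{Summary}

For symmetric nonnegative couplings and a uniform local delay, we have found the smallest asymptotic width at a given number of links and a given communication cost. For integer $d\ge5$ the rule is the same at every delay: give each node $d$ links of equal weight, wire them at random, and raise the node strength until it reaches either the budget or $c_d/\tau$. Any nonvanishing fraction of irregular nodes, unequal weights, or short loops makes the network worse. The same holds for $d=3$ and $4$ when the budget allows the strength $c_d/\tau$.

We have not determined the optimum for noninteger $d$, or for $d=3,4$ with $\sigma\tau<c_d$. Negative couplings and transmission delays are also outside the scope of the proof.

\appendix

\section{Parameters of the Bethe Lattice}
\label{appA}

The decimal bounds in the appendices come from evaluating the displayed elementary functions and rounding in the safe direction. In this appendix, symbols without a subscript refer to the pole $p$. Equation~(\ref{rho}) gives
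\begin{equation}
c=\frac{p\,d\rho}{(1+\rho)[1+(d-1)\rho]}\;,\qquad G=\frac{1+(d-1)\rho}{p(1-\rho)}\;,\qquad
\beta\,\frac{p-c}c=\rho\,\frac{1+\nu}{1-\nu}\;.
\label{param}
\end{equation}
These three quantities, as well as $\beta$ and $z$, increase with $\rho$.

Let $f_{\rm r}$ be the sum of the remote terms in Eq.~(\ref{poles}). It is convex on $[0,p]$, and pairing the poles $p\pm2\pi n$ shows that it is decreasing. Also $f_{\rm r}(0)=1-8/\pi^2<0.19$ and $f_{\rm r}'(0)=1/2-16/\pi^3>-0.0161$. Consequently
\begin{equation}
c^2F_d'(c)=\Lambda(\rho)-g-\eta\;,\qquad\Lambda(\rho)=\frac{a\,d^2\rho^2}{(1-\rho)^2(1-\nu)}\;,\qquad0\le\eta\le0.0161c^2\;.
\end{equation}

For $d=3$ we have $\Lambda(0.2775)<1.999$ and $\Lambda(0.2780)>2.009$. At $c=c_3$, the value of $\rho$ lies between these two arguments, so
\begin{gather}
0.6582\le c\le0.6588\;,\quad1.370\le G\le1.372\;,\quad2.390\le z^2\le2.399\;,\nonumber\\
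1.231\le R\le1.238\;,\quad\beta\le0.2743\;,\quad B\le0.3763\;,\quad\beta(p-c)/c\le0.38\;.
\label{par3}
\end{gather}
For $d=4$ we have $\Lambda(0.2025)<1.498$ and $\Lambda(0.2032)>1.512$. At $c=c_4$ this gives
\begin{equation}
0.6582\le c\le0.6593\;,\quad G\le1.287\;,\quad z^2\le1.966\;,\quad\beta\le0.19\;,\quad\beta(p-c)/c\le0.262\;.
\label{par4}
\end{equation}

For $d\ge5$, consider $\bar\rho=9/(10d+5)$. There $\nu\ge0.53/d$, and
\begin{equation}
\Lambda(\bar\rho)=\frac{0.81a}{(1-0.4/d)^2(1-\nu)}\ge\frac{1.031}{1-1.21/d}>1.019g>g+\eta\;.
\end{equation}
Thus $\rho<\bar\rho$ for every $c\le c_d$, and Eq.~(\ref{param}) yields
\begin{equation}
c<0.745\;,\qquad G\le1.26\;,\qquad\beta\le0.81/d\;,\qquad\beta(p-c)/c\le1.12/d\;.
\label{par5}
\end{equation}
In the same range,
\begin{equation}
z^2\le1.525+2.29c/d\;.
\label{zbound}
\end{equation}
Indeed, $z^2=\int[p-c(1-x/d)]^{-2}\mu_d(dx)$ has derivative at least $2/p^3>2.29/5$ in $c$, so it suffices to check $\rho=\bar\rho$. There, for $d=5$, one has $z^2<1.824$ and $c>0.667$. For $d\ge6$, one has $G\le1.2096+0.246/d$, hence $z^2\le1.464+1.88/d$, while $c\ge0.665$. Both cases satisfy Eq.~(\ref{zbound}).

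Finally, for $d\ge5$ the value $\rho=0.7/d$ gives $z^2<1.48$ and $c>0.618$. Hence $z^2>1.525$ implies $c>0.618$.

\section{The Single-Node Inequality}
\label{appB}

\subsection{Trial Values}

Put $\delta=\kappa-1$ and $t=k/(d\kappa)$. For each pole, let
\begin{equation}
z'=yz\;,\qquad s'=s/t\;,\qquad\omega=\sqrt{1-\beta\delta}\;,\qquad\chi=\frac{\beta}{1+\omega}\;.
\label{trial}
\end{equation}
Then $z'\sqrt{1-ks'}=Gy\omega$ and $1-\omega=\chi\delta$. For $s\le1/10$ and $s'\le1/2$ we have
\begin{equation}
\ln\frac{s'(1-s')}{s(1-s)}\ge2(1-\rho^2)(1-\sqrt t)\;.
\label{log}
\end{equation}
To see this, let $H(u)$ be the difference of the two sides as a function of $u=\sqrt t$. Then $H(1)=H'(1)=0$ and $u^2H''=4-2(1+s')/(1-s')^2$. Thus $H$ is convex on a half-line containing $u=1$ and concave on the rest of its range. It remains to check the endpoint $s'=1/2$. There $H=-\ln[4s(1-s)]-2(1-\rho^2)(1-\sqrt{2s})$, which decreases in $s$ and exceeds $0.03$ at $s=1/10$.

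Substituting Eq.~(\ref{log}) into Eq.~(\ref{Sigma}) gives
\begin{equation}
\Sigma_q\ge-G(1-\omega)^2+B\kappa(1-\sqrt t)^2+2G\omega(y-1)-|C-q|z^2(y^2-1)+2RC\ln y\;.
\label{general}
\end{equation}

If $\beta(p-c)/c<1$, Eq.~(\ref{range}) ensures $ks'<1$ and $s'<1/2$. This covers the poles $q\ne0$, as well as $q=0$ for $d=4$. For $q=0$ and $d\ge5$ we use Eq.~(\ref{trial}) only with $\kappa\le3$, so that $ks'\le15/17$.

In the latter case $s'$ can exceed $1/2$ when $k=1$. We then lower it to $1/2$, which increases $z'\sqrt{1-ks'}$. Equation~(\ref{log}) still holds. Its left side exceeds $1.50$, $1.91$, and $2$ for $d=5$, $d=6$, and $d\ge7$, while its right side is below $1.43$, $1.55$, and $2$ because $t\ge s$. So Eq.~(\ref{general}) remains valid. For $k=C=0$ it holds with its second term omitted.

\subsection{Poles away from the Origin}

For these poles take $y=1$, so that $\Sigma_q\ge-G\chi^2\delta^2$. At a remote pole, Eq.~(\ref{rho}) gives $d\rho\le2c/(3\pi)$ and hence $\beta\le0.046c^2/d$. The remote values of $a_qG_q$ sum to less than $0.19$. Together these poles lose at most $\min\{10^{-4}\delta^2,\,6\times10^{-4}/d^2\}$.

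At the pole $p$ we use $|\delta|\le(p-c)/c$ and Eqs.~(\ref{par3})--(\ref{par5}). In total,
\begin{equation}
\sum_{q\ne0}a_q\Sigma_q\ge-\begin{cases}0.042\delta^2&d=3\;,\\0.02\delta^2&d=4\;,\\ \min\{0.02\delta^2,\,0.6/d^2\}&d\ge5\;.\end{cases}
\label{loss}
\end{equation}

\subsection{The Pole at the Origin for $d\ge4$}

Here $\rho=1/(d-1)$. Put $\ell=Rc/G=2(d-1)/(d-2)^2$, so that $cz^2=G(1+\ell)$ and $1+\ell=g(1+\beta)$. For $d=4$ we have $\beta=2/3$ and $\ell=3/2$. For $d\ge5$ we have $\beta\le5/12$ and $\ell\le8/9$. With $v=1-y$ and $\varphi(y)=y^2-1-2\ln y$, Eq.~(\ref{general}) becomes
\begin{equation}
\Sigma_0\ge G\left[-(1-\omega)^2+2v(\kappa-\omega)-\kappa v^2-\kappa\ell\varphi(y)\right]+B\kappa(1-\sqrt t)^2\;.
\label{origin}
\end{equation}
One has $\varphi\le2.2v^2$ for $v\le0.24$, and $\varphi\le2.4v^2$ for $v\le0.406$. Let $\hat\kappa=\max\{1,\kappa\}$ and choose $v=(\kappa-\omega)/(L\hat\kappa)$. Then
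\begin{equation}
\Sigma_0\ge G\gamma\delta^2+B\kappa(1-\sqrt t)^2\;,\qquad\gamma=\frac{(1+\chi)^2}{L\hat\kappa}-\chi^2\;.
\label{gamma}
\end{equation}
This holds for $L=4.3$, our default choice, because then $v\le1/4.3$ and $1+2.2\ell\le L$. For $d\ge5$ and $1\le\kappa\le1.683$ it also holds with $L=1+2.4\ell$, because then $v\le1-1/\kappa\le0.406$. In both cases $z'^2<12/c^2$.

The function $\gamma$ is concave in $\chi$. For $d=4$ and $\kappa\le2$ we have $\chi\le0.423$. For $d\ge5$ and $\kappa\le3$ we have $\chi\le0.296$. Checking endpoints gives $\gamma\ge0.042$ in both ranges for $L=4.3$.

For $d\ge5$ and $3\le\kappa\le9$, take $y=0.8$ and keep the value of $s'$ belonging to $\kappa=3$. Thus $t=k/(3d)$, $\omega=\sqrt{1-2\beta}$, and
\begin{equation}
\frac{\Sigma_0}G\ge1.6\omega-2+\beta(3t-1)+\kappa\left[0.36-\ell\varphi(0.8)+\frac\ell2\ln\frac{s'(1-s')}{s(1-s)}\right]\;.
\end{equation}
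The right side is affine in $\kappa$. At $\kappa=3$ it is at least $0.33$, by Eq.~(\ref{log}). If $t\le1$, its slope is positive. If $t\ge1$, the logarithm is at least $-\ln t$, and
\begin{equation}
3\beta t-\frac{9\ell}2\ln t\ge\frac{9\ell}2\left(1-\ln\frac{3\ell}{2\beta}\right)\ge4(1-\ln3.2)>-0.653\;.
\end{equation}
The value at $\kappa=9$ then exceeds $0.653-2+3.24-0.691-0.417-0.653>0.13$. Hence
\begin{equation}
\Sigma_0\ge0.13G_0\qquad(d\ge5,\ 3\le\kappa\le9)\;.
\label{middle}
\end{equation}

\subsection{Nodes away from Hubs for $d\ge4$}

For $C>C_*$, the tangent of $\psi_k$ at $1/k=0$ gives
\begin{equation}
\psi_k\ge\frac1{PQ}+\frac{16}{33p}\,\frac{(P+Q)(P+Q+C)-PQ}{(PQ)^2}\,\frac Ck
\ge1.525+2.47\left(C-\frac\pi4\right)^2+2.29\,\frac Ck\;.
\label{psibound}
\end{equation}
We used $PQ=\theta[p^2/4-(C-\pi/4)^2]$ and $P+Q=p+C/16$.

If $C\le C_*$ or $z_p^2\le1.525$, the term containing $\psi_k$ in Eq.~(\ref{excess}) is nonnegative. For $d=4$ only the first alternative occurs, and then $\kappa<2$. Equations~(\ref{loss}) and (\ref{gamma}) give, for $\kappa\le3$,
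\begin{equation}
{\cal T}\ge0.036\delta^2+B_0\bigl(\sqrt\kappa-\sqrt{k/d}\bigr)^2\;.
\end{equation}
For $3\le\kappa\le9$, Eq.~(\ref{middle}) gives ${\cal T}\ge0.1$. This proves Lemma 1 in these cases.

In the remaining case $x\equiv C-C_*>0$ and $c>0.618$, so $\kappa<2.55$. We have $a(Q-P)=33x/(4\pi)$ and
\begin{equation}
\frac Ck=\frac{c}{dt}\ge\frac cd\bigl[1+2(1-\sqrt t)\bigr]\;.
\end{equation}
Insert this into Eq.~(\ref{psibound}) and minimize over $\sqrt t$, using the square in Eq.~(\ref{gamma}) and $B_0=d/[c(d-2)^2]$. With Eqs.~(\ref{par4}) and (\ref{zbound}) we obtain
\begin{equation}
{\cal T}\ge(g\gamma\kappa-0.02C)\frac{(C-c)^2}{c^2C}-36.2\,\frac{c^4(d-2)^2}{d^3}\,\frac{x^2}C
+x\left[6.48\left(C-\frac\pi4\right)^2-e_d\right]\;,
\label{strong}
\end{equation}
where $e_4=0.171$ and $e_d=0$ for $d\ge5$. Note that $(d-2)^2/d^3\le2/27$. There are three cases.

(i) Let $C\le1.04$ and $d\ge5$. Then $\kappa\le1.683$ and $\beta_0/2\le\chi\le0.226$. With $L=1+2.4\ell$,
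\begin{equation}
g\gamma\kappa-0.02C\ge\frac{1+\ell}{1+2.4\ell}-g\kappa\chi^2-0.021\ge0.466\;.
\end{equation}
Since $36.2(2/27)c^6\le0.459$ and $C-c>x$, we get ${\cal T}\ge0.006\delta^2$.

(ii) Let $C\le1.04$ and $d=4$. Then $\kappa\le1.581$ and $1/3\le\chi\le0.374$, so $g\gamma\kappa-0.02C\ge0.305$. Hence
\begin{equation}
C{\cal T}\ge0.70(x+0.102)^2-0.43x^2-0.18x\ge0.005\;.
\end{equation}

(iii) Let $C\ge1.04$, so that $x\ge0.278$. The last two terms of Eq.~(\ref{strong}) total at least $x[6.48(x-0.024)^2-0.8x-0.171]$. This expression is increasing and exceeds $0.006$. The first term is nonnegative unless $d=4$ and $\kappa>2$. In that case $\chi\le0.524$ and $\gamma\ge-0.05$, so the first term is at least $-0.26$. But then $x>0.55$, and the other terms exceed $0.6$.

Since $\delta\ge C_*/0.745-1>0$, the excess is bounded away from zero in all three cases.

\subsection{Hubs and Their Neighbors}

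If hubs are present, then $d\ge5$, $G_0>5.7$, and $z_p^2\le1.525$. By Eqs.~(\ref{loss}) and (\ref{psibound}), ${\cal T}\ge\hat\Sigma_0-0.6/d^2$. This is at least $0.03$ at a hub.

For a neighbor that is not itself a hub, we choose trial values for $(C',k')$ such that
\begin{equation}
(1+\ell)y^2\le1.73\;,\qquad\Sigma_0(C',k')\ge-1.8B_0/d\;.
\label{need}
\end{equation}
Equation~(\ref{hub}) then gives $\hat\Sigma_0\ge0.2B_0/d>1.1/d^2$, which suffices.

Write $\kappa'=C'/c$. For $d\ge6$, every $y\le1$ meets the first condition. The choices made above work for $\kappa'\ge1$. For $\kappa'<1$, the choice $y=1$ gives $\Sigma_0\ge-G_0\beta_0^2/4\ge-0.45B_0/d$.

For $d=5$, every $y\le0.955$ meets the first condition, and the choices made above work for $\kappa'\ge2$. For $\kappa'<2$, take $y=0.955$. Then $0.76\le\omega\le1.191$, and Eq.~(\ref{origin}) gives
\begin{equation}
\Sigma_0/G_0\ge-(1-\omega)^2-0.09\omega\ge-0.144>-1.8\beta_0/5\;.
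\end{equation}
This establishes Eq.~(\ref{need}) and completes Lemma 1 for $d\ge4$.

\section{The Single-Node Inequality for Average Degree Three}
\label{appC}

Now $c=c_3$, there are no hubs, and the parameters obey Eq.~(\ref{par3}). At the origin, $G=2/c$, $z^2=10/c^2$, $R=8/c^2$, and $B=3/c$. With $z'^2=Z/c^2$, Eq.~(\ref{Sigma}) becomes
\begin{equation}
c\,\Sigma_0=2\sqrt{Z(1-ks')}+k-7+\kappa\left[10-Z+8\ln\frac{Z\sqrt{s'(1-s')}}4\right]\;.
\label{three}
\end{equation}
For $k\le3$ and $C>C_*$, the first term of Eq.~(\ref{psi}) gives $\psi_k\ge\psi_3\ge2.43>z_p^2$. The term containing $\psi_k$ in Eq.~(\ref{excess}) can therefore be dropped whenever $k\le3$ and $z_p'\le z_p$.

For $k=3$, take $z'=z$ and $s'=s$ at all poles $q\ne0$, so that $\Sigma_q=0$. At the origin take $s'=s$ and $y=1-\epsilon_2\delta$. Then
\begin{equation}
\Sigma_0/G_0=2(y-1)-\kappa(y^2-1)-4\kappa\varphi(y)=2\epsilon_2\delta^2+O(\epsilon_2^2\delta^2)\;.
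\end{equation}
A small fixed $\epsilon_2>0$ gives the required bound.

For $k=1$ and $2$, take $z'^2=3z^2/4$ and $s'=1/(5k)$ at the pole $p$. Then
\begin{equation}
\Sigma_p=2(\sqrt{0.6}\,z-G)+\frac{(p-C)z^2}4+RC\ln\left[\frac34\sqrt{s'(1-s')}\left(\rho+\frac1\rho\right)\right]+B\left(\frac k3-1\right)\;.
\end{equation}
At the origin take $(Z,s')=(12,0.25)$ for $k=1$ and $(10.8,0.248)$ for $k=2$. This gives
\begin{align}
k=1:&\qquad\Sigma_0\ge0.21C\;,&a\Sigma_p&\ge0.43-0.53C\;,\\
k=2:&\qquad\Sigma_0\ge-0.508+0.987C\;,&a\Sigma_p&\ge0.59-0.980C\;.
\end{align}
The remote poles lose less than $10^{-4}$, and $C<\pi/4$ when $k=1$. Including the term $0.08(k-3)$, we find ${\cal T}\ge0.001$ in both cases.

For $k\ge4$ we use Eq.~(\ref{loss}). At the origin take $(Z,ks')=(9.3,0.71)$ for $k=4$ and $(9,0.75)$ for $k\ge5$. The second choice gives
\begin{equation}
c\,\Sigma_0=k-4+\kappa\left[1+4\ln\frac{243(4k-3)}{256k^2}\right]\;.
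\end{equation}
The derivative in $k$ is at least $1-4\kappa/k$, and $\kappa<2.39$. So the bound for $k=10$ holds for all larger $k$. For $x=C-C_*\ge0$,
\begin{equation}
{\cal T}\ge\Sigma_0+0.08(k-3)-0.097(x+0.104)^2+\frac{33x}{4\pi}(\psi_k-2.4)\;.
\label{quad}
\end{equation}
The function $\psi_k$ is convex in $C$, so it lies above its tangent at any point $C_0$. For $k=7,8$ we first use $\psi_k\ge\psi_9$, and for $k\ge10$ we use $\psi_k\ge1/(PQ)$. Table~\ref{cert} lists the resulting bounds. Every quadratic in its last column has negative discriminant, so ${\cal T}$ is bounded away from zero for $C\ge C_*$.

\begin{table}[h]
\caption{Lower bounds obtained from Eqs.~(\ref{three}), (\ref{psi}), and (\ref{quad}) for $x\ge0$.}
\label{cert}
\begin{ruledtabular}
\begin{tabular}{ccccc}
$k$&$\Sigma_0$&$C_0$&$\psi_k$&${\cal T}$\\ \hline
4&$-0.003-0.571x$&0.85&$2.10+2.83x$&$7.33x^2-1.38x+0.075$\\
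5&$0.198-1.734x$&0.94&$1.70+3.76x$&$9.77x^2-3.60x+0.356$\\
6&$0.639-3.150x$&1.00&$1.35+4.42x$&$11.5x^2-5.93x+0.877$\\
7&$1.217-4.387x$&1.10&$0.60+5.59x$&$14.5x^2-9.14x+1.535$\\
8&$1.90-5.482x$&1.10&$0.60+5.59x$&$14.5x^2-10.23x+2.29$\\
9&$2.67-6.464x$&1.10&$0.60+5.59x$&$14.5x^2-11.22x+3.14$\\
$\ge10$&$3.51-7.353x$&1.25&$-0.31+5.43x$&$14.1x^2-14.5x+4.06$
\end{tabular}
\end{ruledtabular}
\end{table}

For $0\le C\le C_*$, the lower bound $\Sigma_0+0.08(k-3)-0.042\delta^2$ is concave in $C$. It exceeds $0.4$ at $C=0$, and by Table~\ref{cert} it is at least $0.075$ at $C=C_*$. This completes the proof of Lemma 1.

\end{document}
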